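# Robust Semidefinite Programming by Majorization-Minimization Can Fail at Full Rank for Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust semidefinite programming fits a positive semidefinite matrix to side information under the $\ell_1$ loss. The RSDP algorithm of Hu and Yao factorizes this matrix and applies majorization-minimization. Its update cannot raise the rank of the factor, so we ask whether a full-rank start is enough to solve the convex problem. The answer is no, although every local minimum is then global. We construct one $12\times12$ instance with eleven noise-free labels on which RSDP converges to a suboptimal point from an open set of starts. This holds for every width of the factor and every constant step size. For each step size, a modified instance defeats the identity start, and defeats Gaussian starts with probability $1-e^{-\Omega(nr)}$. The cause is that linearized multiplication is not associative, which makes the dual variables rotate forever. We also show that the damped algorithm does succeed from every full-rank start if the labels are generic, or if the data commute and the step is small.

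## 1 Introduction

Semidefinite programming (SDP) is a standard tool for learning kernels and embeddings from side information. To tolerate corrupted labels, Hu and Yao [2019] proposed the $\ell_1$ loss. The convex form of their model is

$$\min_{Z\succeq0}\ \mathcal F(Z)\equiv\sum_{\tau}|\langle Q_\tau,Z\rangle-t_\tau|+\langle C,Z\rangle,\qquad C=\tfrac12(\gamma A+\lambda I),\tag{1}$$

where $Q_\tau$ and $A$ are symmetric $n\times n$ matrices, the $t_\tau$ are $m$ labels, and $\gamma,\lambda>0$. Following [Burer and Monteiro, 2003], they minimize $\mathcal R(X)=\mathcal F(XX^\top)$ over $X\in\mathbb R^{n\times r}$. Their majorization-minimization (MM) algorithm, RSDP, is the prox-linear method in a metric built from the data. Its limit points are critical [Hu and Yao, 2019; Yao *et al.*, 2022], and bounded runs converge [Pauwels, 2016].

These results leave the choice of the start open. Each RSDP step multiplies $X$ on the left by a matrix, so the rank never grows. In particular, the start $X_1=0$ printed in both papers is a fixed point. This suggests the question:

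*Does RSDP solve (1) when it starts from a factor of rank $n$?*

There are good reasons to expect so. For $r\ge n$, every local minimum of $\mathcal R$ is global [Burer and Monteiro, 2005; Levin *et al.*, 2025]. With the squared loss, small-step gradient descent does succeed from every such start (Remark 1). Also, the damped prox-linear method locally escapes strict saddles that lie on an active manifold [Davis and Drusvyatskiy, 2022].

However, active manifolds are often absent in overparameterized $\ell_1$ problems [Wang *et al.*, 2026]. Saddles can then attract open sets, as shown for the proximal point method by Davis and Drusvyatskiy [2022] and for the subgradient method by Cai *et al.* [2026]. In both examples the variable is a single column, so they do not address full rank. Other SDP solvers are known to fail, including a column-wise augmented Lagrangian method with $r=n$ [Brosch *et al.*, 2025]. The closest result in spirit concerns affine scaling, which solves degenerate linear programs with short steps [Tsuchiya and Muramatsu, 1995] but can fail on SDPs [Muramatsu, 1998]. We know of no full-rank counterexample for the prox-linear method.

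Our contributions are as follows.

- We give one instance on which RSDP converges to a suboptimal strict saddle from an open set, for every width and every setting of the two usual damping parameters (Theorem 1).
- For each such setting, we give instances on which Gaussian initialization fails with probability exponentially close to one, however small its scale (Theorem 2).
- We show that any instance as in Theorem 1 must have non-generic labels and non-commuting data (Theorem 3).

All proofs are in Appendix A.

**Notation.** We write $\langle M,N\rangle=\mathrm{tr}(M^\top N)$, and $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric $M$, $M_+$ is its positive part and $|M|=2M_+-M$. The set $\mathrm{Sign}(x)$ is the subdifferential of $|x|$.

## 2 RSDP as a Product of Matrices

### 2.1 The Damped Iteration

Let $B=\sum_\tau|Q_\tau|+\frac12(\gamma A_++\lambda I)$. For an increment $\tilde X$, let $\hat Z=XX^\top+X\tilde X^\top+\tilde XX^\top$. For $\alpha,\eta\in(0,1]$, we define RSDP$(\alpha,\eta)$ by

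$$\mathcal H(\tilde X,X)=\mathcal F(\hat Z)+\tfrac1\eta\,\mathrm{tr}(\tilde X^\top B\tilde X),\qquad X_{k+1}=X_k+\alpha\arg\min_{\tilde X}\mathcal H(\tilde X,X_k).\tag{2}$$

The original algorithm has $\alpha=\eta=1$. A smaller $\eta$ stiffens the surrogate, and a smaller $\alpha$ is the relaxation used in [Davis and Drusvyatskiy, 2022].

Put $S(y)=C+\sum_\tau y_\tau Q_\tau$. By convexity, $\tilde X$ is the minimizer in (2) if and only if some multiplier $y$ satisfies

$$\tilde X=-\eta B^{-1}S(y)X,\qquad y_\tau\in\mathrm{Sign}(\langle Q_\tau,\hat Z\rangle-t_\tau).\tag{3}$$

We call $(X,y)$ a *critical pair* if (3) holds with $\tilde X=0$. If in addition $S(y)\succeq0$, then $XX^\top$ solves (1).

### 2.2 What a Failure Must Look Like

Let $y^{(k)}$ be the multiplier at step $k$.

**Lemma 1.** *Let $\mathcal R$ be coercive.*

*(a) The iterates are bounded, $X_{k+1}-X_k\to0$, and all limit points of $(X_k,y^{(k)})$ are critical pairs.*

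*(b) If $\alpha\eta<1$, $\mathrm{rank}\,X_1=n$ and $y^{(k)}$ converges, then $\mathcal R(X_k)\to\min_{Z\succeq0}\mathcal F(Z)$.*

Part (b) is a power-method argument. Related arguments for overparameterized gradient flows appear in [Chizat and Bach, 2018].

**Remark 1.** With the squared loss, the multipliers are the residuals. For a coercive objective and a small enough step, gradient descent converges [Absil *et al.*, 2005]. Hence so do the residuals, and the proof of (b) applies. With the $\ell_1$ loss, a residual can tend to zero while its sign keeps changing.

## 3 Constructing the Counterexample

By Lemma 1, we need multipliers that never settle, however small the step. We first make two signs rotate, and then use them to suppress the descent direction.

### 3.1 The Instance

Name the coordinates of $x\in\mathbb R^{12}$ as $(a_0,\dots,a_4,b_0,b_1,b_2,c,v_1,v_2,s)$. Define symmetric matrices $G_\tau$ through the forms $g_\tau=x^\top G_\tau x$:

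$$\begin{aligned}
g_0&=\|x\|^2-2s^2, & g_5&=a_0b_1-a_1b_0,\\
g_1&=a_0a_1-c^2, & g_6&=a_0b_2-a_1b_1,\\
g_2&=a_0a_2-a_1^2, & g_7&=a_4b_0-2a_3b_1+a_2b_2,\\
g_3&=a_0a_3-a_1a_2, & g_8&=a_4b_1+2\kappa v_2^2,\\
g_4&=a_0a_4-24a_2^2+23a_1a_3,\quad & g_9&=a_3b_2-a_4b_1+2\kappa v_1v_2.
\end{aligned}$$

The rational number $\kappa$ is fixed in Lemma 4. Define a diagonal matrix $C_0$ by

$$x^\top C_0x=7(a_1^2+\dots+a_4^2+b_0^2+b_1^2+b_2^2)+\tfrac12c^2-v_1^2+13v_2^2 .$$

Take an integer $L\ge\max_\tau\|G_\tau\|$ and a large integer $\beta$. Let $D=\frac12(\beta I-C_0-\sum_{\tau=1}^9G_\tau)$. The data are

$$\begin{gathered}Q_0=10LG_0,\qquad Q_\tau=G_\tau+LG_0\ \ (1\le\tau\le9),\qquad Q_{10}=D,\\ t_0=\dots=t_9=0,\qquad t_{10}=2\beta+1,\qquad C=C_0+D.\end{gathered}\tag{4}$$

For large $\beta$ we have $C,D\succ0$ and $\|D\|\le2\beta/3$. We take $\gamma=2$, $\lambda=1$ and $A=C-\frac12I\succeq0$. The coordinate $s$ is needed only for Theorem 2.

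**Lemma 2.** *For (4), $\mathcal R$ is coercive and $B=(\beta+19L)I$. The minimum in (1) is $2\beta-1$. It is attained by a rank-one matrix that fits all eleven labels exactly.*

Thus (3) reads $\tilde X=-hS(y)X$ with $h=\eta/(\beta+19L)$. A single large $\beta$ makes $h$ small for all $\eta\in(0,1]$.

### 3.2 Linearized Products Are Not Associative

We first describe an idealized run with one column and $a_0=1$. Section 3.5 shows that true runs follow it.

Say that a sequence $f$ has *rate* $\phi$ if its increments are $\tilde f=-\phi f$, so that $f_{k+1}=(1-\alpha\phi)f_k$. If $f,g$ have rates $\phi,\psi$, then $fg$ has rate $\phi\oplus\psi=\phi+\psi-\alpha\phi\psi$. RSDP sees a relation $w=fg$ only through its linearization $w+\tilde w=fg+\tilde fg+f\tilde g$. The solution of rate $\phi\oplus\psi$ is

$$w=f\star g\equiv\frac{1-\phi-\psi}{1-\phi\oplus\psi}\,fg .$$

The product $\star$ is commutative. Let $[f,g,l]=f\star(g\star l)-(f\star g)\star l$.

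**Lemma 3.** *If $f,g,l$ have rates $\phi,\psi,\mu$, then*

$$[f,g,l]=\frac{\alpha\,\phi\psi\mu\,(\mu-\phi)(1-\alpha\psi)}{(1-\phi\oplus\psi)(1-\psi\oplus\mu)(1-\phi\oplus\psi\oplus\mu)}\;fgl.\tag{5}$$

When $a_0=1$, the equation $g_7=0$ follows from $g_2=\dots=g_6=0$ by associativity. After linearization it is no longer redundant: it says that a combination of the defects (5) vanishes. The defects are small, but they share the factor $\alpha h^4$, which cancels. What remains is an equation for the rate of $b_0$, and we have chosen the coefficients so that its slow roots are not real.

### 3.3 Making the Signs Rotate

Let $c$ have rate $h/2$. Put $z=c^2$, $\rho=(1-\alpha h/2)^2$ and $\phi_i=(1-\rho^i)/\alpha$. The linearizations of $g_1,\dots,g_4$ vanish on

$$a_1=c\star c,\quad a_2=a_1\star a_1,\quad a_3=a_1\star a_2,\quad a_4=24\,a_2\star a_2-23\,a_1\star a_3 .\tag{6}$$

These sequences have the form $a_i=a_i^*z^i$ with $a_i^*=1+O(h)$. Their increments are $\dot a_i^*z^i$ with $\dot a^*_i=-\phi_ia_i^*$. We set $a_0^*=1$ and $\dot a_0^*=0$.

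Next, $(g_5,g_6,g_7)^\top=J(a)b$, where

$$J(a)=\begin{pmatrix}-a_1&a_0&0\\0&-a_1&a_0\\a_4&-2a_3&a_2\end{pmatrix}.$$

Use the scaled variables $\bar b_j=b_j/z^{4+j}$ and $\dot b_j=\tilde b_j/z^{4+j}$. The three linearized equations then give $\dot b=-E\bar b$, with $E=I+J(a^*)^{-1}J(\dot a^*)$. So one step maps $\bar b$ to $T\bar b$, where

$$T=\mathrm{diag}(\rho^{-4},\rho^{-5},\rho^{-6})(I-\alpha E).$$

At $v=0$, the linearizations of $g_8$ and $g_9$ are $z^9\ell_8(\bar b)$ and $z^9\ell_9(\bar b)$, with the linear functionals

$$\ell_8(\bar b)=a_4^*(\bar b_1+\dot b_1)+\dot a_4^*\bar b_1,\qquad \ell_9(\bar b)=a_3^*(\bar b_2+\dot b_2)+\dot a_3^*\bar b_2-\ell_8(\bar b).$$

**Proposition 1.** *Let $\omega=\sqrt{119}/2$. For small $h$, uniformly in $\alpha\in(0,1]$, the matrix $J(a^*)$ is invertible and $T$ has an eigenpair $(q,u)$ with*

$$\log q=\alpha h\left(-\tfrac12+\mathrm i\omega+O(h)\right),\qquad \ell_8(u)=1,\qquad \ell_9(u)=24\omega\alpha h^4(-\mathrm i+O(h)).$$

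*For fixed $\alpha$ and $h$, the ratio $\|T^k\|/|q|^k$ is bounded.*

Thus residuals 8 and 9 behave like a damped cosine and a damped sine. We also record that, for small $h$ and all $\alpha$,

$$\rho^{17/30}<|q|<\rho^{2/5},\qquad 1-\alpha\le1-8\alpha h<1-6\alpha h<e^{-5.5\alpha h}<\rho^5.\tag{7}$$

### 3.4 Suppressing the Descent Direction

Up to a vanishing term, the rows $v_1,v_2$ of $X$ will be multiplied at each step by $I-\alpha hP(y_8,y_9)$, where

$$P(y_8,y_9)=\begin{pmatrix}-1&\kappa y_9\\ \kappa y_9&13+2\kappa y_8\end{pmatrix}.$$

Because of the entry $-1$, each of these factors has an expanding direction. Their product can still contract. Stabilization by oscillation is a classical idea in control [Meerkov, 1980; Crauel *et al.*, 2007], and we need the following version.

**Lemma 4.** *There are a rational $\kappa>0$ and constants $\epsilon,K>0$ with the following property. Let $0<\delta\le\epsilon$, $|\omega'-\omega|\le\epsilon$ and $\theta_j=(j-1)\delta\omega'$. For $1\le j\le k$, let*

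$$M_j=I-\delta\big(P(y_8^{(j)},y_9^{(j)})+\Xi_j\big),\qquad \|\Xi_j\|\le\epsilon,\quad |y_8^{(j)}|,|y_9^{(j)}|\le1 .$$

*Suppose that $(y_8^{(j)},y_9^{(j)})=(\mathrm{sign}\cos\theta_j,\mathrm{sign}\sin\theta_j)$ whenever both $|\cos\theta_j|$ and $|\sin\theta_j|$ are at least $\epsilon$. Then $\|M_k\cdots M_1\|\le Ke^{-5.5\delta k}$.*

### 3.5 Complete Result

We now pass to true runs of any width. Let $Z=XX^\top$ have positive diagonal entries at $a_0$, $c$ and $s$. We read the following quantities from the diagonal blocks of $Z/Z_{ss}$:

- $z$ is the $c$ entry, and $V$ is the $(v_1,v_2)$ block.
- The $(a,b)$ block is written as $pp^\top+W$. Here $p=(a,b)\in\mathbb R^8$ has $a_0>0$, and the Schur complement $W\succeq0$ has zero first row and column.
- $\bar a_i=a_i/z^i$ and $\bar b_j=b_j/z^{4+j}$.

We will maintain the bounds

$$Z_{ss}\le\tfrac54,\qquad|\bar a_i-a_i^*|\le z^{1/(i+2)}\ \ (0\le i\le4),\qquad\|\bar b\|\le z^{2/5},\qquad\|W\|,\|V\|\le z^{10}.\tag{8}$$

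A superscript $+$ marks the next iterate.

**Proposition 2.** *Let $\beta$ be large, and fix $\alpha$ and $\eta$. Constants in $O(\cdot)$ may depend on these. If (8) holds and $z$ is small enough, the RSDP step has a multiplier $y$ for which:*

*(a) $Z^+_{ss}=Z_{ss}(1+O(z^{1/2}))$, $z^+=\rho z(1+O(z^{1/2}))$ and $\|X^+-X\|=O(z^{2/5})$;*

*(b) $\bar a^+$ and $W^+$ satisfy their bounds in (8);*

*(c) $\bar b^+=T\bar b+O(z^{17/30})$;*

*(d) $y_\tau\in\mathrm{Sign}\big(\ell_\tau(\bar b)+O(z^{17/30})\big)$ for $\tau=8,9$;*

*(e) $V^+=MVM^\top$, where $M=I-\alpha h\big(P(y_8,y_9)+O(z^{1/2})\big)$.*

Combining this with Proposition 1 and Lemma 4 gives the main result.

**Theorem 1.** *There is an integer $\beta$ for which the instance (4) has the following property. For all $\alpha,\eta\in(0,1]$ and all $r\ge1$, there is a nonempty open set of starts in $\mathbb R^{12\times r}$ from which RSDP$(\alpha,\eta)$ satisfies:*

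*(a) $X_k$ converges linearly to a point $X_\infty$;*

*(b) $\mathcal R(X_\infty)=\min\mathcal R+2$;*

*(c) $X_\infty$ is a strict saddle: $\mathcal R$ decreases quadratically along a smooth curve through it.*

For $r\ge12$, almost all of these starts have full rank. The open set is small and depends on $(\alpha,\eta)$. A change of variables moves it onto the standard initializations.

**Theorem 2.** *Fix $\alpha,\eta\in(0,1]$. There are $c_1,c_2>0$ such that, for each $n$ divisible by $12$, some coercive instance with $m=11$ has the following properties. It has a rank-one minimizer that fits all labels. For every $\sigma\in(0,1]$, conclusions (a)–(c) of Theorem 1 hold*

*(i) from $X_1=\sigma I_n$;*

*(ii) for every $r\ge1$, with probability at least $1-c_1e^{-c_2nr}$, when $X_1$ has independent $\mathcal N(0,\sigma^2/r)$ entries.*

## 4 When Full Rank Is Enough

The instance (4) has special labels and non-commuting matrices. Both features are necessary for a failure that persists at all step sizes.

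**Theorem 3.** *Fix $Q_\tau,A,\gamma,\lambda$ and $r\ge n$ such that $\mathcal R$ is coercive. Then $\mathcal R(X_k)\to\min_{Z\succeq0}\mathcal F(Z)$ from every start of rank $n$ in each of the following cases:*

*(a) $\alpha\eta<1$, and $t$ lies outside a null set that does not depend on $\alpha,\eta$ or the start;*

*(b) $A$ and all $Q_\tau$ commute with each other, $t$ is arbitrary, and $\alpha\eta$ is below a positive threshold that depends only on the instance.*

Part (a) uses a genericity argument of the kind in [Drusvyatskiy *et al.*, 2016]. Part (b) uses the entropy structure of factorized dynamics on commuting data; see [Gunasekar *et al.*, 2017]. By (a), adding any noise with a density to the labels of (4) almost surely removes the failure of damped full-rank runs.

**Remark 2.** Some damping is needed in (a), because an undamped step can destroy rank. Take $m=1$, $Q_1=\mathrm{diag}(1,8)$, $A=\mathrm{diag}(-3,0)$, $\gamma=2$, $\lambda=8$ and any $t>0$. If $Z_{11}/5-8Z_{22}>t$, then $y=1$ solves (3), and the second row of $X$ becomes zero forever. From then on $\mathcal R\ge t$, while the minimum is $t/2$. No rank is lost in Theorem 1.

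## 5 Conclusion

We asked whether a full-rank start lets RSDP solve the convex problem behind it. It need not, even with correct labels, and no constant damping repairs this. Failure at all step sizes requires both degenerate labels and non-commuting data.

Our instance is designed for the purpose, and its constants $\kappa$ and $\beta$ come from existence arguments. The analysis assumes that each surrogate is minimized exactly. We do not know whether the failure occurs for the particular matrices of kernel learning, variance unfolding or sparse PCA. We also do not know whether it occurs for the exact proximal point method, which does not linearize.

## A Proofs

### A.1 Lemma 1

(a) We have $\mathcal R(X+\tilde X)\le\mathcal H(\tilde X,X)$ for all $\tilde X$, with equality at $\tilde X=0$ [Hu and Yao, 2019, Proposition 1]. By strong convexity, the minimizer satisfies $\mathcal H(\tilde X,X)\le\mathcal R(X)-\eta^{-1}\mathrm{tr}(\tilde X^\top B\tilde X)$. Convexity then gives

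$$\mathcal R(X+\alpha\tilde X)\le\mathcal R(X)-\alpha\eta^{-1}\mathrm{tr}(\tilde X^\top B\tilde X).$$

So the iterates are bounded and the increments tend to zero. Now pass to the limit in (3).

(b) Let $U_k=B^{1/2}X_k$. Then $U_{k+1}=M_kU_k$, with $M_k=I-\alpha\eta B^{-1/2}S(y^{(k)})B^{-1/2}$. Since $S(y^{(k)})\preceq B$, we have $M_k\succ0$, and every $U_k$ has rank $n$.

Let $y^{(k)}\to y$ and $M_k\to M\succeq0$. Suppose $S(y)\not\succeq0$. Then the top eigenvalue $m_1$ of $M$ exceeds $1$. Let $\Pi$ be its eigenprojector, and let $m_2=\|(I-\Pi)M\|<m_1$. Choose $\delta>0$ with $m_1-2\delta>\max(1,m_2+2\delta)$, and choose $k_0$ with $\|M_k-M\|\le\delta$ for $k\ge k_0$. If $\|(I-\Pi)w\|\le\|\Pi w\|$ and $k\ge k_0$, then

$$\|\Pi M_kw\|\ge(m_1-2\delta)\|\Pi w\|,\qquad\|(I-\Pi)M_kw\|\le(m_2+2\delta)\|\Pi w\|.$$

Thus this cone is invariant, and its nonzero vectors grow geometrically. By full rank, one of them is $U_{k_0}w_0$ for some $w_0$. Then $U_kw_0$ is unbounded, which contradicts (a). So $S(y)\succeq0$, and every limit point is optimal. ∎

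### A.2 Lemma 2

Coercivity follows from $C\succ0$. We have $|Q_0|=10LI$, and $|Q_\tau|=G_\tau+LI$ for $1\le\tau\le9$. Hence $B=\sum_{\tau=1}^9G_\tau+19LI+2D+C_0=(\beta+19L)I$. Also,

$$S(y)=C_0+(1+y_{10})D+\nu G_0+\sum_{\tau=1}^9y_\tau G_\tau,\qquad\nu=L\Big(10y_0+\sum_{\tau=1}^9y_\tau\Big).\tag{9}$$

Given $y_1,\dots,y_9\in[-1,1]$, every $\nu\in[-1,1]$ is obtained from some $y_0\in[-1,1]$.

The vector $x$ with $v_1=s=\sqrt2$ and all other entries zero fits every label. Its objective value is $2\beta-1$. With $\delta=1/(2\beta+1)$, take $y_1=\dots=y_9=\delta$, $y_{10}=2\delta-1$ and $\nu=\beta\delta$. Then $S(y)$ equals $(1-\delta)(C_0+I)$ on the first eleven coordinates and vanishes on $s$. So $S(y)\succeq0$ and $S(y)x=0$, and $xx^\top$ is optimal. ∎

### A.3 Lemma 3

We have $\frac{1-\psi-\mu}{1-\psi\oplus\mu}=1-\frac{\alpha\psi\mu}{1-\psi\oplus\mu}$. Therefore

$$f\star(g\star l)=\frac{fgl}{1-\phi\oplus\psi\oplus\mu}\Big(1-\phi-\psi-\mu+\frac{\alpha\phi\psi\mu}{1-\psi\oplus\mu}\Big).$$

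Exchange $f$ and $l$, subtract, and use $\psi\oplus\mu-\phi\oplus\psi=(\mu-\phi)(1-\alpha\psi)$. ∎

### A.4 Proposition 1

All $O(\cdot)$ terms in this proof are uniform in $\alpha$. Note that $\phi_i=ih+O(h^2)$. For $\mu\in\mathbb C$, put $\mu_j=\phi_j\oplus\mu=\phi_j+\rho^j\mu$ and

$$\mathcal J(\mu)=J(a^*)\,\mathrm{diag}(1-\mu_0,1-\mu_1,1-\mu_2)+J(\dot a^*).$$

Its determinant is a polynomial in $\mu$ of degree at most three. The coefficient of $\mu^3$ is $-\rho^3\det J(a^*)$.

To compute it, let $b_0$ have a generic rate $\mu$, and set $b_1=a_1\star b_0$ and $b_2=a_1\star b_1$. Evaluate all sequences at $z=b_0=1$. The first two rows of $\mathcal J(\mu)$ annihilate $b$. The third row gives $(1-\mu_4)\Gamma$, where

$$\Gamma=a_4\star b_0-2a_3\star b_1+a_2\star b_2=[a_2,a_1,b_1]-[a_3,a_1,b_0]-24\,[a_1,a_1,a_2]\star b_0 .$$

Here we used $a_4=a_1\star a_3-24[a_1,a_1,a_2]$. It follows that $\det\mathcal J(\mu)=(1-\mu_1)(1-\mu_2)(1-\mu_4)\Gamma$. By (5), $\Psi=\det\mathcal J/(\alpha h^2)$ is

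$$\begin{aligned}\Psi(\mu)={}&k_1\,\mu_1(\mu_1-\phi_2)(1-\phi_1-\mu)-k_2\,\mu(\mu-\phi_3)(1-\mu_2)\\&-k_3h^2(1-\phi_4-\mu)(1-\mu_1)(1-\mu_2),\end{aligned}$$

where $(k_1,k_2,k_3)=(2,3,48)+O(h)$ does not depend on $\mu$. Coefficient by coefficient, we obtain

$$\Psi(\mu)=-\mu^2(1-\mu)+O(h),$$

$$h^{-2}\Psi(h\xi)=2(\xi^2-1)-3\xi(\xi-3)-48+O(h)=-(\xi^2-9\xi+50)+O(h).$$

The first expansion shows that $J(a^*)$ is invertible and that $\Psi$ has a root $1+O(h)$. The second gives two roots $h(\frac92\mp\mathrm i\omega)+O(h^2)$.

If $\mathcal J(\mu)b=0$, then $Eb=\mathrm{diag}(\mu_j)b$, so $Tb=\rho^{-4}(1-\alpha\mu)b$. The root near $h(\frac92-\mathrm i\omega)$ gives $q$ with the stated logarithm, and its conjugate gives $\bar q$. The third eigenvalue has modulus at most $\rho^{-4}(1-\alpha/2)<|q|$. The three eigenvalues are distinct, so $\|T^k\|/|q|^k$ is bounded.

For the eigenvector $b$ of $q$ constructed above, $\ell_8(b)=(1-\mu_5)\,a_4\star b_1=1+O(h)$. With $\xi=\frac92-\mathrm i\omega$, (5) gives

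$$\ell_9(b)=(1-\mu_5)\big([a_3,a_1,b_1]+24[a_1,a_1,a_2]\star b_1\big)=\alpha h^4\big(3(\xi+1)(\xi-2)+48+O(h)\big).$$

Since $\xi^2=9\xi-50$, we have $3(\xi+1)(\xi-2)+48=24\xi-108=-24\mathrm i\omega$. Take $u=b/\ell_8(b)$. ∎

### A.5 Lemma 4

Let $\Delta=\pi/(2\omega)$ and

$$\mathcal M=e^{-\Delta P(1,-1)}e^{-\Delta P(-1,-1)}e^{-\Delta P(-1,1)}e^{-\Delta P(1,1)}.$$

For every $\kappa$, $\det\mathcal M=e^{-48\Delta}$. At $\kappa=0$ the trace of $\mathcal M$ is positive.

As $\kappa\to\infty$, each factor divided by its norm tends to the orthogonal projector onto the lowest eigenvector of $\left(\begin{smallmatrix}0&y_9\\y_9&2y_8\end{smallmatrix}\right)$. In order of application, these eigenvectors have angles $-\frac\pi8,-\frac{3\pi}8,-\frac{5\pi}8,-\frac{7\pi}8$. The product of the projectors has trace $\cos^3\frac\pi4\,\cos\frac{3\pi}4<0$. So $\mathrm{tr}\,\mathcal M=0$ for some $\kappa>0$.

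Fix a nearby rational $\kappa$ for which the eigenvalues of $\mathcal M$ are not real. Then $\mathcal M$ is similar to $e^{-24\Delta}$ times a rotation. It therefore has norm $e^{-24\Delta}$ in a suitable operator norm.

Now group the indices $j$ into turns, according to $\lfloor\theta_j/2\pi\rfloor$. Give each step the duration $\delta$. A quarter turn lasts $\Delta+O(\epsilon)$, and the steps with unprescribed signs last $O(\epsilon)$ in total per turn. By the error bound for Euler's method, the product over a complete turn is $\mathcal M+O(\epsilon)$. For small $\epsilon$, its norm is at most $e^{-23\Delta}\le e^{-5.5d}$, where $d=4\Delta+O(\epsilon)$ is the duration of the turn. The last incomplete turn and the change of norm contribute the constant $K$. ∎

### A.6 Proposition 2

**Step 1: an auxiliary problem.** Consider

$$\min_{\tilde X}\ \langle C_0,\hat Z\rangle+|\langle G_8,\hat Z\rangle|+|\langle G_9,\hat Z\rangle|+\tfrac1h\langle\tilde X,\tilde X\rangle\quad\text{s.t.}\quad\langle G_\tau,\hat Z\rangle=0\ \ (0\le\tau\le7).\tag{10}$$

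This problem is homogeneous in $(X,\tilde X)$, so we analyze it with $Z_{ss}=1$. We will use the identity

$$J(a)\,\mathrm{diag}(z^4,z^5,z^6)=\mathrm{diag}(z^5,z^6,z^8)\,J(\bar a).\tag{11}$$

By (8), $J(\bar a)$ is close to $J(a^*)$ for small $z$, so it has a bounded inverse.

The matrices $G_0X,\dots,G_7X$ are linearly independent. Indeed, let a combination of $G_0,\dots,G_7$ annihilate $X$. The row $s$ shows that the coefficient of $G_0$ is zero. The $(a,b)$ block of the combination annihilates $p$. Its $b$ rows show that the coefficients of $G_5,G_6,G_7$ are zero, since $J(a)$ is invertible. Its rows $a_4,a_3,a_2,a_1$ then show the same for $G_4,\dots,G_1$ in turn.

So (10) is feasible. Its solution is $\tilde X=-hSX$, where $S=C_0+\nu G_0+\sum_{\tau=1}^9y_\tau G_\tau$, and $y_\tau\in\mathrm{Sign}\langle G_\tau,\hat Z\rangle$ for $\tau=8,9$.

**Step 2: the other multipliers are small.** Let $Y=1+\max(|\nu|,|y_1|,\dots,|y_7|)$. Let $S_{ab}$ be the $(a,b)$ block of $S$, and put

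$$\tilde p=(\tilde a,\tilde b)=-hS_{ab}p,\qquad\dot a_i=\tilde a_i/z^i,\qquad\dot b_j=\tilde b_j/z^{4+j}.$$

The $(a,b)$ block of $\hat Z$ is $pp^\top+p\tilde p^\top+\tilde pp^\top+O(Yz^{10})$, and its $v$ block is $O(Yz^{10})$. Moreover,

$$\hat Z_{cc}=z(1-h-2h\nu+2hy_1),\qquad\hat Z_{ss}=1+2h\nu,\qquad\tilde a_0=-h\nu a_0+O(Yz).$$

Constraint 0 therefore gives

$$2h\nu(a_0^2+1)=a_0^2-1+O(Yz),\tag{12}$$

so $\nu=O(z^{1/2}+Yz)$.

For $1\le i\le4$, write $g_i=a_0a_i-f_i$. Constraint $i$ reads

$$a_0(a_i+\tilde a_i)+\tilde a_0a_i=\hat f_i+O(Yz^{10}).\tag{13}$$

Here $\hat f_1=\hat Z_{cc}$. For $i\ge2$, $\hat f_i$ is the linearization of $f_i$, which involves only $a_j,\tilde a_j$ with $1\le j<i$. By induction on $i$, $\dot a_i=O(Y)$.

By (11), constraints 5–7 read

$$J(\bar a)(\bar b+\dot b)+J(\dot a)\bar b=O(Yz^2),\tag{14}$$

so $\dot b=O(Yz^{2/5})$.

We now recover the multipliers from $\tilde p=-hS_{ab}p$. Its $b$ rows are

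$$-\tilde b/h=(7+\nu)b+\tfrac12J(a)^\top(y_5,y_6,y_7)^\top+\tfrac12\big(0,(y_8-y_9)a_4,y_9a_3\big)^\top .$$

Dividing these rows by $z^4,z^3,z^2$ gives $J(\bar a)^\top(y_5/z^3,y_6/z^2,y_7)^\top=O(Yz^{2/5})$. For $1\le i\le4$, row $a_i$ is $-\tilde a_i/h=\frac12y_ia_0+O(Yz)$, so $y_i=O(Yz)$.

Altogether, $Y\le1+O(Yz^{2/5})$. Hence $Y\le2$ for small $z$, and

$$\nu=O(z^{1/2}),\qquad y_1,\dots,y_4=O(z),\qquad y_5,y_6,y_7=O(z^{2/5}).\tag{15}$$

**Step 3: this is the RSDP step.** Return briefly to the original scale. Since $\hat Z\preceq(X+\tilde X)(X+\tilde X)^\top$, we have

$$\langle D,\hat Z\rangle\le\tfrac{2\beta}3\cdot\tfrac54\,(2+o(1))<t_{10}.$$

Set $y_{10}=-1$, and choose $y_0\in[-1,1]$ to realize $\nu$ in (9). Then (3) holds.

**Step 4: the next iterate.** We have $X^+=(I-\alpha hS)X$. So $Z_{ss}$ is multiplied by $(1+\alpha h\nu)^2$, and $Z_{cc}$ by $(1-\alpha h(\frac12+\nu-y_1))^2$. The columns $a_0$ and $s$ of $S$ are $O(z^{2/5})$. All rows of $X$ other than $a_0$ and $s$ are $O(z^{1/2})$. With (15), this proves (a). The $v$ block of $S$ is $P(y_8,y_9)+\nu I$, which proves (e).

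Let $N=I-\alpha hS_{ab}$. The new $(a,b)$ block is $(Npp^\top N+NWN)/(1+\alpha h\nu)^2$. Therefore

$$p^+=\frac{p+\alpha\tilde p}{1+\alpha h\nu}+O(z^{10}).\tag{16}$$

By (12) and (16), $a_0^+-1=(1-\alpha)(a_0-1)+O(z)$. Next, compare (13) with the equations solved by (6). Induction on $i=1,\dots,4$ gives

$$\bar a_i+\dot a_i=a_i^*+\dot a_i^*+O(z^{1/(i+1)}),\qquad\dot a_i=\dot a_i^*+O(z^{1/(i+2)}).$$

Since $a_i^*+\alpha\dot a_i^*=\rho^ia_i^*$, it follows for $0\le i\le4$ that

$$\bar a_i^+-a_i^*=(1-\alpha)\rho^{-i}(\bar a_i-a_i^*)+O(z^{1/(i+1)}).$$

By (7), $(1-\alpha)\rho^{-i}<\rho<\rho^{1/(i+2)}$. So the bounds on $\bar a$ persist for small $z$.

All entries of $\bar a$ and $\dot a$ are within $O(z^{1/6})$ of their starred values, and $\frac16+\frac25=\frac{17}{30}$. Thus (14) gives $\dot b=-E\bar b+O(z^{17/30})$. With (16), this proves (c). It also gives $\langle G_\tau,\hat Z\rangle=z^9(\ell_\tau(\bar b)+O(z^{17/30}))$ for $\tau=8,9$, because $W$ and $V$ contribute $O(z^{10})$. This proves (d).

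It remains to bound $W^+$. Let $e$ be the first unit vector of $\mathbb R^8$, and let $\Pi=I-Npe^\top/(e^\top Np)$. This projector is bounded, annihilates $Np$, and fixes $e^\perp$. Hence

$$(1+\alpha h\nu)^2W^+\preceq\Pi NWN\Pi^\top.$$

Up to $O(z^{2/5})$, $S_{ab}$ is the matrix of the form $7(\|p\|^2-a_0^2)+(y_8-y_9)a_4b_1+y_9a_3b_2$. That matrix preserves $e^\perp$, and its eigenvalues there lie in $[6,8]$. The range of $W$ lies in $e^\perp$, so

$$\|W^+\|\le\big(1-6\alpha h+O(z^{2/5})\big)^2z^{10}\le(z^+)^{10}$$

by (7). This completes (b). ∎

### A.7 Theorem 1

Take $\kappa,\epsilon,K$ from Lemma 4. Choose $\beta$ so large that, for all $\alpha,\eta\in(0,1]$, the following hold:

- Propositions 1 and 2 and the inequalities (7) apply, and $h\le\epsilon$.
- The frequency $\omega'=\arg q/(\alpha h)$ satisfies $|\omega'-\omega|\le\epsilon$.
- $|\ell_9(u)/(24\omega\alpha h^4)+\mathrm i|\le\epsilon/2$.

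Now fix $\alpha,\eta$ and a small $z_0>0$. Let $\mathcal O$ be the set of $Z\succeq0$ for which the quantities of Section 3.5 are defined and

$$Z_{ss}<1,\quad z<z_0,\quad\|\bar a-a^*\|<z,\quad\|\bar b-z^{1/2}\mathrm{Re}\,u\|<z,\quad\|W\|,\|V\|<z^{11}.\tag{17}$$

This set is relatively open in the positive semidefinite cone, and it contains rank-one matrices. So $\{X:XX^\top\in\mathcal O\}$ is open and nonempty for every $r$.

Start in this set. We prove (8) at all iterates by induction. It holds at the first iterate if $z_0$ is small. Suppose it holds at iterates $1,\dots,k$. All constants below are independent of $k$.

By Proposition 2(a), the $z_j$ decrease geometrically, so the relative errors there are summable. For $j\le k+1$, this gives

$$z_j=z_1\rho^{j-1}(1+O(z_1^{1/2})),\qquad(Z_j)_{ss}=(Z_1)_{ss}(1+O(z_1^{1/2})).\tag{18}$$

Let $\theta_j=(j-1)\arg q$. Sum the errors in Proposition 2(c), using $\|T^j\|=O(|q|^j)$ and $\rho^{17/30}<|q|$. For $j\le k+1$, we get

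$$\bar b^{(j)}=z_1^{1/2}|q|^{j-1}\big(\mathrm{Re}(e^{\mathrm i\theta_j}u)+O(z_1^{1/15})\big).\tag{19}$$

Since $|q|<\rho^{2/5}$, it follows that $\|\bar b^{(k+1)}\|\le z_{k+1}^{2/5}$.

By (19) and Proposition 2(d), for $j\le k$ we have

$$y_8^{(j)}\in\mathrm{Sign}(\cos\theta_j+\epsilon_j),\qquad y_9^{(j)}\in\mathrm{Sign}(\sin\theta_j+\epsilon_j'),$$

with $|\epsilon_j|,|\epsilon'_j|\le\epsilon/2+O(z_1^{1/15})<\epsilon$. So Lemma 4 applies with $\delta=\alpha h$ to the matrices in Proposition 2(e). With (7) and (18), it gives

$$\|V_{k+1}\|\le K^2e^{-11\alpha hk}z_1^{11}\le z_{k+1}^{10}.$$

Proposition 2(b) and (18) supply the remaining bounds, and the induction is complete.

By Proposition 2(a) and (18), $X_k$ converges linearly. By (8), the only nonzero rows of $X_\infty$ are $a_0$ and $s$, and they have the same squared norm $\zeta>0$. Residuals $0,\dots,9$ vanish there, and $\langle D,X_\infty X_\infty^\top\rangle<t_{10}$. At any point with these two properties, $\mathcal F(Z)=t_{10}+\langle C_0,Z\rangle$. So $\mathcal R(X_\infty)=2\beta+1$, and Lemma 2 gives (b).

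For (c), let $w$ be row $a_0$ of $X_\infty$. Replace it by $w\cos\theta$, and set row $v_1$ to $w\sin\theta$. Both properties persist for small $\theta$, and the objective becomes $2\beta+1-\zeta\sin^2\theta$. ∎

### A.8 Theorem 2

The set $\mathcal O$ in (17) contains a positive definite matrix $Z^\circ$. Its entries between $s$ and the other coordinates do not affect membership, so we set them to zero. Let $\Lambda=(Z^\circ)^{1/2}$. Each $Q_\tau$ is block diagonal for the same splitting, with semidefinite blocks. Hence $|\Lambda Q_\tau\Lambda|=\Lambda|Q_\tau|\Lambda$.

For $n=12N$, keep the labels and define

$$Q'_\tau=\tfrac1NI_N\otimes\Lambda Q_\tau\Lambda,\qquad C'=\tfrac1NI_N\otimes\Lambda C\Lambda .$$

Since $C'\succ0$, it can be written as in (1) with $A\succeq0$ and a small $\lambda>0$. The RSDP metric is then $B'=\sum_\tau|Q'_\tau|+C'=\frac1NI_N\otimes\Lambda B\Lambda$.

Split $X\in\mathbb R^{n\times r}$ into blocks $X^{1},\dots,X^{N}$ of twelve rows. Consider the linear bijection

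$$X\mapsto N^{-1/2}\Lambda\,[X^{1},\dots,X^{N}]\in\mathbb R^{12\times Nr}.$$

It carries the objective and the surrogate of the new instance to those of (4), so it maps runs to runs. Placing a one-column minimizer in the first block gives the required rank-one minimizer.

The Gram matrix of the image is $\Lambda\bar Z\Lambda$, where $\bar Z=\frac1N\sum_jX^{j}(X^{j})^\top$. The set $\mathcal O$ is a neighborhood of $Z^\circ$ and is closed under multiplication by $\sigma^2\in(0,1]$. So there is $\delta>0$, depending only on $\alpha$ and $\eta$, such that the proof of Theorem 1 applies whenever $\|\bar Z/\sigma^2-I\|\le\delta$.

For $X_1=\sigma I$ we have $\bar Z=\sigma^2I$, which proves (i). For the Gaussian start, $\bar Z/\sigma^2$ is the sample second-moment matrix of $Nr$ standard Gaussian vectors in $\mathbb R^{12}$. Bernstein's inequality for each entry gives (ii). ∎

### A.9 Theorem 3

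(a) The triples $(X,y,t)$ for which $(X,y)$ is a critical pair with labels $t$ form a semialgebraic set. Partition it into finitely many smooth semialgebraic manifolds, on each of which every residual has a constant sign. On each manifold,

$$\mathcal R=\langle S(y),XX^\top\rangle-y^\top t.$$

Differentiate this identity along the manifold. The $dX$ term vanishes because $S(y)X=0$. The $dy_\tau$ term vanishes because either residual $\tau$ is zero or $y_\tau$ is constant. So $d\mathcal R=-y^\top dt$, and hence $\sum_\tau dy_\tau\wedge dt_\tau=0$.

By Sard's theorem, almost every $t$ is a regular value of the projection $(X,y,t)\mapsto t$ on all these manifolds. Fix such a $t$, and let $\xi$ be tangent to a fiber over it. Then $dy(\xi)^\top dt(\xi')=0$ for every tangent vector $\xi'$ of the manifold. Since $dt$ is onto, $dy(\xi)=0$. The fibers have finitely many connected components, so only finitely many $y$ occur in critical pairs.

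For a given critical $X$, the multipliers form a convex set. Being finite, this set is a single point $y(X)$. The map $X\mapsto y(X)$ has a closed graph and finite range, so it is locally constant. By Lemma 1(a), the limit set of $X_k$ is connected and consists of critical points. So $y(X)$ is constant on it, and $y^{(k)}$ converges. Lemma 1(b) finishes the proof.

(b) After an orthogonal change of basis, $B$ and all $S(y)$ are diagonal. Let $Z^*$ solve (1). Put $\delta=\alpha\eta$, and let $K>0$ bound all $|S(y)_{ii}|/B_{ii}$ for $y\in[-1,1]^m$. Assume $\delta K\le\frac12$.

The diagonal of $Z_k=X_kX_k^\top$ stays positive, so we may define $\Phi_k=\sum_iB_{ii}Z^*_{ii}\log(Z_k)_{ii}$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,

$$\Phi_{k+1}-\Phi_k\ge-2\delta\langle S(y^{(k)}),Z^*\rangle-2\delta^2K^2\langle B,Z^*\rangle .$$

The sequence $\Phi_k$ is bounded above. So some limit point $(X,y)$ satisfies $-\langle S(y),Z^*\rangle\le\delta K^2\langle B,Z^*\rangle$. This is a critical pair, so $S(y)\in\partial\mathcal F(XX^\top)$ and $S(y)X=0$. Therefore

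$$\mathcal F(XX^\top)-\mathcal F(Z^*)\le\delta K^2\langle B,Z^*\rangle.\tag{20}$$

Finally, $S(y)_{ii}=0$ whenever row $i$ of $X$ is nonzero. Thus $XX^\top$ minimizes $\mathcal F$ among positive semidefinite matrices supported on those rows. Critical points therefore take at most $2^n$ objective values. For small $\delta$, the right side of (20) is less than every positive gap between these values and the minimum. Then $XX^\top$ is optimal, and monotonicity of $\mathcal R(X_k)$ gives the claim. ∎
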